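# What Draws from Subset Posteriors Can Reveal: The Minimax Limits of Meta-Kriging

Claude

*Autonomous unpublished manuscript*

## 1 Part A: Pooling Draws from Subset Posteriors

In spatial meta-kriging (Guhaniyogi and Banerjee, 2018), $N$ observations are split into $K$ subsets of size $n$, an ordinary Bayesian spatial model is fitted to each, and $M$ draws from each subset posterior are pooled. The Web Appendix of that article treats the Matérn Gaussian process and its tapered version with compactly supported correlation (CSC). It bounds the concentration of each subset posterior and passes to their geometric median using Minsker et al. (2014). The resulting radius is that of $n$ observations. The question behind the method is whether the draws can deliver the accuracy of all $N$. We answer it, optimizing over all pooling rules and all priors.

Later work showed that averaging unmodified subset posteriors is confined to the subset rate (Szabó and van Zanten, 2019; Hadji et al., 2022). Those articles, and Guhaniyogi et al. (2017, 2020) and Shang et al. (2019), reach the full-data rate by powering the likelihood or rescaling the prior. Neiswanger et al. (2013) bound the error of particular rules in terms of the number of draws, for finite-dimensional parameters. All these results concern specific rules. To our knowledge, the best accuracy obtainable from the draws has not been determined for any nonparametric prior.

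Our analysis has three steps. To describe them, take a surface of smoothness $\chi$ in dimension $d$, and subsets that are not too small.

1. Concentration of a subset posterior limits the information in its draws. If the subset posteriors concentrate at the optimal subset rate, then, whatever the priors, pooling reduces the squared error at best by the factor $(KM)^{-\chi/(\chi+d)}$. An explicit prior attains this factor until the full-data rate is reached, which takes of order $K^{d/(2\chi+d)}$ draws per subset.
2. For Matérn and CSC priors we find the minimax rate for every $n$, $K$ and $M$. With matched smoothness, unmodified subset posteriors do yield the full-data rate, and this takes of order $K$ draws per subset.
3. For these priors, $K$ draws per subset can be converted into an exact draw from the full posterior. With $(1-\eta)K$ draws, the output of every rule is asymptotically singular to the full posterior.

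### 1.0.1 Notations

The domain is $[0,1]^d$ and $N=nK$. Subset $k$ consists of
$$y_{ki}=w_0(s_{ki})+e_{ki},\qquad i=1,\dots,n .$$
Two assumptions are in force throughout.

(a) The locations are independent with a density $h$ satisfying $0<h_-\le h\le h_+<\infty$.

(b) The errors are independent $N(0,1)$ variables, independent of the locations.

Write $S_k$ and $y_k$ for the locations and responses of subset $k$, and $S$ and $y$ for those of all subsets. The vector of values of a function $g$ on $S_k$ is $g(S_k)$. The Euclidean, Frobenius and $L_2(h)$ norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. Put $\ell=1+\log n$. Constants in $\lesssim$ and $\asymp$ may depend on $d,\chi,h_\pm$ and the fixed kernels named in a statement. They never depend on $n,K,M$ or $\varepsilon$.

**Smoothness of the surface and of the kernels:**

For $\chi>0$, let $\mathcal F$ be the unit ball of the Hölder space of order $\chi$ on $[0,1]^d$. A stationary covariance kernel is of *Matérn type* with order $\nu>0$ if its spectral density satisfies
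$$f(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}. \tag{1}$$
Matérn kernels satisfy (1). So do CSC kernels whose taper has spectral density $f_{tap}\lesssim(1+|\omega|^2)^{-\nu-d/2}$, which is implied by the taper condition of Furrer et al. (2006). Indeed, their spectral density is $\int f(\omega-x)f_{tap}(x)\,dx$. Splitting this integral at $|x|=|\omega|/2$ gives the upper bound in (1), and restricting it to a fixed ball gives the lower bound.

**Framework:**

Subset $k$ uses a prior $\Pi_k$, which may be any Borel probability measure on $C([0,1]^d)$. It may depend on $k,n,K,M$ and $S$, but not on the responses. Hierarchical, low-rank and non-Gaussian priors are thus included. The subset posterior is
$$p_k(dw)\propto \exp\{-|y_k-w(S_k)|^2/2\}\,\Pi_k(dw).$$
Given the data, the draws $w_{km}\sim p_k$, for $k\le K$ and $m\le M$, are independent.

A *pooling rule* is any measurable, possibly randomized, function of $S$ and the draws. It knows the priors and sees every draw as an entire function, with no limit on precision or computation. Define
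$$\mathcal R=\inf_{\hat w}\ \sup_{w_0\in\mathcal F}E_{w_0}\|\hat w-w_0\|_2^2 ,$$
where $\hat w$ ranges over pooling rules.

Guhaniyogi and Banerjee assess a meta-posterior $\pi$ by its Wasserstein distance $\int\|w-w_0\|_2\,\pi(dw)$ to $\delta_{w_0}$. This distance is at least the error of the mean of $\pi$, with equality for a point mass. Hence $\mathcal R$ is also the minimax mean squared Wasserstein error over all meta-posteriors built from the draws.

**Concentration of the subset posteriors:**

Let $V_k=n^{-1}\sum_i\mathrm{Var}_{p_k}\{w(s_{ki})\}$. Our only condition on general priors is
$$\sup_{w_0\in\mathcal F}E_{w_0}V_k\le\varepsilon^2,\qquad k=1,\dots,K. \tag{2}$$
It holds whenever the posterior mean squared error at the observed locations is at most $\varepsilon^2$. For priors that do not depend on $S$, it also follows, up to a constant, from $E_{w_0}\int\|w-w_0\|_2^2\,dp_k\le\varepsilon^2$ at sample size $n-1$ (Lemma 1.8). These are the two forms of concentration studied by van der Vaart and van Zanten (2011).

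### 1.1 Results

The first result turns an upper bound for the subset posteriors into a lower bound for every way of pooling their draws.

**Theorem 1.1** *Suppose the priors satisfy (2) with $\varepsilon^2\ge1/n$. Then, for all $n,K,M\ge1$,*
$$\mathcal R\gtrsim N^{-\frac{2\chi}{2\chi+d}}+\min\Big\{(KMn^2\varepsilon^2)^{-\frac{\chi}{\chi+d}},\ (KMn\varepsilon^2\ell)^{-\frac{2\chi}{2\chi+d}}\Big\}. \tag{3}$$
*The constant does not depend on the priors.*

**Remark:** The bound grows as $\varepsilon$ decreases. The reason is that the Fisher information which a posterior draw carries about the responses equals the posterior covariance. This is a standard exponential family identity, related to Tweedie's formula (Efron, 2011). We combine a bound on the trace of the information with the van Trees inequality, as Barnes et al. (2020) do for messages with few bits. Dimitrakakis et al. (2013) use the limited disclosure of posterior draws to obtain privacy. If the subset likelihood is raised to a power $t$, our proof gives Theorem 1.1 with $t^2\varepsilon^2$ in place of $\varepsilon^2$, both in (3) and in the requirement $\varepsilon^2\ge 1/n$.

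The bound is attained by adding a short-range, compactly supported component to a Matérn process.

**Theorem 1.2** *Let $\kappa$ be of Matérn type with order $\chi$, and let $\kappa_0$ be a compactly supported kernel of Matérn type. Let $n^{-2\chi/(2\chi+d)}\le\varepsilon^2\le1$. There is a range $\delta=\delta(n,K,M,\varepsilon)$ such that the centered Gaussian prior with covariance*
$$\kappa(s-s')+\varepsilon^2\kappa_0\{(s-s')/\delta\}$$
*has the following properties.*

1. *Uniformly in $w_0\in\mathcal F$, we have $E V_k\lesssim\varepsilon^2$ and $E\int\|w-w_0\|_2^2\,dp_k\lesssim\varepsilon^2$.*
2. *$\mathcal R$ is at most a constant times the right side of (3) with $\ell$ replaced by $1$.*

The two theorems match up to a power of $\ell$ for all $n,K,M$. They match up to constants when the subsets are not too small.

**Corollary 1.3** *Suppose $n\ge \ell N^{d/(2\chi+d)}$. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all priors satisfying (2) with $\varepsilon^2=A_0n^{-2\chi/(2\chi+d)}$, where $A_0$ is a sufficiently large fixed constant. Then*
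$$\mathcal R^*\asymp n^{-\frac{2\chi}{2\chi+d}}\Big\{K^{-\frac{2\chi}{2\chi+d}}+(KM)^{-\frac{\chi}{\chi+d}}\Big\}.$$
*In particular, the full-data rate is attainable if and only if $M\gtrsim K^{d/(2\chi+d)}$.*

**Remark:** In this regime, as $K\to\infty$, no prior can both give rate-optimal subset posteriors and support full-data accuracy from a bounded number of draws per subset. This remains so even if the prior is designed with knowledge of $K$, $\chi$ and all the locations.

The prior in Theorem 1.2 is tuned for pooling. We next consider fixed Matérn and CSC priors, which make no reference to the other subsets.

**Theorem 1.4** *Let every subset use the same centered Gaussian prior with a fixed kernel of Matérn type and order $\nu$. Then, for all $\nu,\chi>0$ and all $n,K,M\ge1$,*
$$\mathcal R\asymp N^{-\frac{2\chi}{2\chi+d}}+\min\Big\{(KMn^2)^{-\frac{\chi}{\chi+\nu+d}},\ \big(K(nM)^{\frac d{2\nu+d}}\big)^{-\frac{2\chi}{2\chi+d}}\Big\}. \tag{4}$$

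**Remark:** For $\nu=\chi$, the draws are worth
$$\min\Big[N,\ \max\big\{n\sqrt{KM},\ K(nM)^{d/(2\nu+d)}\big\}\Big]$$
observations. A single draw per subset is therefore already worth at least $\sqrt{nN}$ observations, and the full-data rate holds exactly when $M\gtrsim\min(K,n^{2\nu/d})$. The second entry of the maximum arises because the subsets have different locations, so that coarse features of their draws carry information about fine features of $w_0$.

For $d=2$, $\nu=\chi=1$ and $n\ge K\ell^2$, the rates compare as follows.

| Available information | Squared error | Draws per subset for the full-data rate |
|---|---|---|
| One subset | $n^{-1/2}$ | not attainable |
| Draws, Matérn or CSC prior | $N^{-1/2}+n^{-1/2}(KM)^{-1/4}$ | $K$ |
| Draws, best prior in Corollary 1.3 | $N^{-1/2}+n^{-1/2}(KM)^{-1/3}$ | $K^{1/2}$ |

The rules attaining our upper bounds are explicit. The one used for this table needs one linear solve per subset, followed by a local polynomial fit in $O(N)$ operations.

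The last result concerns the full posterior $\Pi(\cdot\mid y)$ itself. For a pooling rule that outputs a function, let $\widehat\Pi_y$ be the law of its output given $(S,y)$.

**Theorem 1.5** *Use the prior of Theorem 1.4.*

1. *If $M\ge K$, there is a pooling rule with $\widehat\Pi_y=\Pi(\cdot\mid y)$ for every $y$ and every set of distinct locations.*
2. *Fix $\eta\in(0,1)$. Suppose $M\le(1-\eta)K$ and $n/N^{d/(2\nu+d)}\to\infty$. Then, for every sequence of pooling rules and of surfaces $w_0$,*
$$E_{w_0}\big\|\widehat\Pi_y-\Pi(\cdot\mid y)\big\|_{TV}\to1 .$$

**Remark:** For fixed $K\ge2$, the total variation error thus falls from asymptotically one to exactly zero between $K-1$ and $K$ draws. Part 1 is an elementary counterpart, for unmodified priors, of the Gaussian exactness of consensus Monte Carlo (Scott et al., 2016). It uses $N\times N$ matrices, so it is a statement about information and not about cost. Part 2 compares prediction risks in two experiments, in the spirit of the sample amplification bounds of Axelrod et al. (2022).

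All our lower bounds concern independent draws. They do not apply if exact posterior means are reported, since under these Gaussian priors the means determine the responses.

## Part B: Proofs

Whenever a side length $r$ is prescribed for a partition of $[0,1]^d$ into cubes, we replace it by $1/\lceil1/r\rceil$. This affects only constants.

**Lower bounds for arbitrary priors:**

Partition the domain into $D=r^{-d}$ cubes of side $r$, and fix an integer $q\ge0$. We use $q=0$ for Theorem 1.1 and $q=\lfloor\nu\rfloor$ for Theorem 1.4. Choose a smooth $g_j$, supported inside cube $j$, such that
$$\|g_j\|_2=1,\qquad \|\partial^\alpha g_j\|_\infty\lesssim r^{-d/2-|\alpha|},\qquad \int g_jph=0$$
for $|\alpha|\le\lceil\chi\rceil$ and all polynomials $p$ of degree at most $q$.

To construct it, fix a finite-dimensional subspace of $C_c^\infty((0,1)^d)$ whose dimension exceeds that of these polynomials. Rescale it to cube $j$ and normalize a nonzero element satisfying the linear constraints. The derivative bounds follow from equivalence of norms on the fixed subspace.

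The function $w_\theta=\sum_j\theta_jg_j$ belongs to $\mathcal F$ for all $\theta\in[-a,a]^D$, where $a=cr^{\chi+d/2}$ and $c$ is a small constant.

**Lemma 1.6** *Suppose that, under $w_0=w_\theta$, the locations and draws can be simulated from a smooth experiment whose Fisher information satisfies $\sup_\theta\operatorname{tr}\mathcal I(\theta)\lesssim Dr^{-2\chi-d}$. Then $\mathcal R\gtrsim r^{2\chi}$.*

**Proof** Give the $\theta_j$ independent densities $a^{-1}\cos^2(\pi\theta_j/2a)$, each with Fisher information $\pi^2/a^2$. Put $\hat\theta_j=\int\hat wg_jh$. Bessel's inequality and the multivariate van Trees inequality (Gill and Levit, 1995) give
$$E\|\hat w-w_\theta\|_2^2\ge E|\hat\theta-\theta|^2\ge\frac{D^2}{E\operatorname{tr}\mathcal I(\theta)+D\pi^2/a^2}\gtrsim r^{2\chi}.\qquad\blacksquare$$

The raw data have $\operatorname{tr}\mathcal I=ND$. Taking $r=N^{-1/(2\chi+d)}$ gives the first term in the lower bounds (3) and (4).

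**Lemma 1.7** *Under the hypotheses of Theorem 1.1, the locations and draws can be simulated from a smooth experiment with*
$$\sup_\theta\operatorname{tr}\mathcal I(\theta)\lesssim KM\varepsilon^2(n^2+nD\ell).$$

**Proof** Put $B=1+2h_+n/D+2\log n$. Call a subset *crowded* if some cube contains more than $B$ of its locations. Given one location, the number $X$ of others in its cube is binomial and satisfies $E\exp(X)\le\exp(2h_+n/D)$. Markov's inequality and a union bound show that a subset is crowded with probability at most $1/n$.

The experiment reveals $S$. For a crowded subset it reveals $y_k$, from which draws can be simulated. For every other subset it reveals the error vector $e_k$ and the draws. Given $S$, the subsets are independent, so their informations add.

A crowded subset contributes $\sum_j|g_j(S_k)|^2\lesssim nD$ to the trace. For any other subset, given $(S,e_k)$, a draw has $\Pi_k$-density
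$$\exp\{y_k^Tw(S_k)-|w(S_k)|^2/2-\Lambda_k(y_k)\},\qquad y_k=w_\theta(S_k)+e_k .$$
The log-normalizer $\Lambda_k$ is finite on all of $\mathbb R^n$, because $y^Tx-|x|^2/2\le|y|^2/2$. It is therefore smooth, and its gradient and Hessian are the posterior mean and covariance of $w(S_k)$. Thus the $M$ draws carry information
$$M\,\mathrm{Var}_{p_k}\{g_j(S_k)^Tw(S_k)\}\le M|g_j(S_k)|^2\sum_{i:\,s_{ki}\in\text{cube }j}\mathrm{Var}_{p_k}\{w(s_{ki})\}$$
about $\theta_j$. Since $|g_j(S_k)|^2\lesssim DB$, the sum over $j$ is $\lesssim MDBnV_k$.

Taking expectations and using (2) gives $\operatorname{tr}\mathcal I(\theta)\lesssim K(MDBn\varepsilon^2+D)$. Finally, $DB\lesssim n+D\ell$ and $n\varepsilon^2\ge1$. $\blacksquare$

**Proof of Theorem 1.1** Apply Lemmas 1.6 and 1.7 with
$$r=\min\big\{(KMn^2\varepsilon^2)^{-1/(2\chi+2d)},\ (KMn\varepsilon^2\ell)^{-1/(2\chi+d)}\big\}.\qquad\blacksquare$$

A likelihood power $t$ multiplies the score of each draw by $t$, which proves the claim in the remark after Theorem 1.1. The next lemma justifies the comment after (2).

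**Lemma 1.8** *Suppose $\Pi_k$ does not depend on $S$, and let $p_k^-$ be the posterior with the first observation omitted. Then $EV_k\le27\,E\int\|w-w_0\|_2^2\,dp_k^-$.*

**Proof** Condition on all locations and all errors except $e=e_{k1}$. Let $\mu$ be the law of $u=w(s_{k1})-w_0(s_{k1})$ under $p_k^-$, and let $m=\int u^2d\mu$. The location $s_{k1}$ is independent of $p_k^-$, so the unconditional mean of $m$ is the expectation on the right side of the claim. Under $p_k$, the law of $u$ is $\mu_e\propto\exp(eu-u^2/2)\mu$. By exchangeability, it suffices to show $E_e\int u^2d\mu_e\le27m$.

The weight is a decreasing function of $(u-e)^2$, so $\int(u-e)^2d\mu_e\le\int(u-e)^2d\mu$. Hence $\int u^2d\mu_e\le4m+6e^2$, which settles the case $m\ge1$.

For $0<m<1$, the event $e^2>1/m$ contributes at most $4m+6mEe^4=22m$. On its complement, Jensen's inequality bounds the normalizer of $\mu_e$ below by $\exp(-3/2)$. Since $E_e\exp(eu-u^2/2)=1$, the complement contributes at most $\exp(3/2)m\le5m$. The case $m=0$ is trivial. $\blacksquare$

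**Gaussian priors:**

Let $\mathcal H$ be the reproducing kernel Hilbert space of the prior. Let $C_k$ and $C$ be the covariance matrices on $S_k$ and $S$; these are almost surely nonsingular for our kernels. The minimum norm property of kernel interpolation gives
$$g(S_k)^TC_k^{-1}g(S_k)\le g(S)^TC^{-1}g(S)\le\|g\|_{\mathcal H}^2. \tag{5}$$
For positive definite matrices $A_1,A_2$, we also use
$$v^T(A_1+A_2)^{-1}v=\min_{v_1+v_2=v}\big(v_1^TA_1^{-1}v_1+v_2^TA_2^{-1}v_2\big). \tag{6}$$

Under (1), $\mathcal H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. We need four standard consequences.

(F1) For fixed $g\in C_c^\infty(\mathbb R^d)$ and $r\le1$, scaling gives $\|g((\cdot-s_0)/r)\|^2_{\mathcal H}\lesssim r^{-2\nu}$.

(F2) The Mercer eigenvalues on $L_2(h)$, in decreasing order, satisfy $\lambda_j\asymp j^{-1-2\nu/d}$ (Edmunds and Triebel, 1996, Section 3.3). The orthonormal eigenfunctions $\varphi_j$ satisfy $\|\sum c_j\varphi_j\|_{\mathcal H}^2=\sum c_j^2/\lambda_j$.

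(F3) The Gagliardo–Nirenberg inequality gives $\|u\|_\infty^2\lesssim b^{-d}\|u\|_2^2+b^{2\nu}\|u\|_{\mathcal H}^2$ for $0<b\le1$.

(F4) On a cube of side $b\le1$, the prior process is a random polynomial of degree at most $q=\lfloor\nu\rfloor$ plus a centered remainder with pointwise variance $\lesssim b^{2\nu}$. To see this, take the Taylor polynomial of the part of the process with frequencies $|\omega|\le1/b$. The remainder has variance $\lesssim\int\min\{1,(b|\omega|)^{2q+2}\}f(\omega)\,d\omega\lesssim b^{2\nu}$.

**Lemma 1.9** *For a centered Gaussian prior, put*
$$z_k=(I+C_k^{-1})\,\frac1M\sum_{m=1}^Mw_{km}(S_k).$$
*Given the data, the $z_k$ are independent with laws $N\{y_k,(I+C_k^{-1})/M\}$. The law of the draws given $(S,y,z)$ does not depend on $y$. Given only $S$, we have $z_k\sim N\{w_0(S_k),J_k^{-1}\}$, where*
$$J_k=\{I+(I+C_k^{-1})/M\}^{-1}\preceq\{I+(MC_k)^{-1}\}^{-1}. \tag{7}$$

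**Proof** Under $p_k$, the vector $w(S_k)$ is $N(Ay_k,A)$ with $A=(I+C_k^{-1})^{-1}$. The law of $w$ given $w(S_k)$ is the conditional prior, which is free of $y$. The sample mean is sufficient in a Gaussian location family with known covariance. The last assertion follows by adding the covariance of $e_k$. $\blacksquare$

**Construction of the pooling rules:**

Fix a smooth $\psi$ with values in $[0,1]$, equal to one on $[0,1]^d$ and supported in $[-1,2]^d$. Let $Q$ be a partition cube with side $r$ and lower corner $s_Q$. Let $P_Q(s)$ be the vector of monomials of degree less than $\chi$ in $(s-s_Q)/r$. Let $u_Q$ be either $1_QP_Q$ or $\psi\{(\cdot-s_Q)/r\}P_Q$. Local polynomial regression (Tsybakov, 2009) uses the responses only through
$$t_Q=\sum_{k,i}u_Q(s_{ki})y_{ki}.$$

**Lemma 1.10** *Suppose pooling rules $\hat t_Q$ satisfy $E|\hat t_Q-t_Q|^2\lesssim vNr^d$, uniformly in $Q$ and $w_0\in\mathcal F$, where $v\ge1$. Then $\mathcal R\lesssim r^{2\chi}+v/(Nr^d)$.*

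**Proof** We may assume $Nr^d\ge1$, since otherwise $\hat w=0$ suffices. The matrix $G_Q=\sum_{k,i}u_Q(s_{ki})P_Q(s_{ki})^T$ has mean $\succeq2cNr^dI$ for some $c>0$, and its entries have variance $\lesssim Nr^d$. On $Q$, set $\hat w=P_Q^TG_Q^{-1}\hat t_Q$ if $G_Q\succeq cNr^dI$, and set $\hat w=0$ otherwise. By Chebyshev's inequality, the second case has probability $\lesssim1/(Nr^d)$, and its loss is bounded.

Taylor's theorem gives $w_0=P_Q^T\beta+O(r^\chi)$ on the part of the domain where $u_Q\neq0$. Therefore
$$E|\hat t_Q-G_Q\beta|^2\lesssim vNr^d+r^{2\chi}(Nr^d)^2 .$$
Dividing by $(Nr^d)^2$ bounds the risk at each point of $Q$. $\blacksquare$

**Lemma 1.11** *For a centered Gaussian prior, let $\Gamma$ bound the squared $\mathcal H$-norms of the components of the smooth $u_Q$. Then*
$$\mathcal R\lesssim r^{2\chi}+\frac1{Nr^d}+\frac{\Gamma\min(1,nr^d)}{KMn^2r^{2d}}. \tag{8}$$

**Proof** Take $\hat t_Q=\sum_{k,i}u_Q(s_{ki})z_{ki}$. By Lemma 1.9, the component corresponding to a function $g$ has conditional mean squared error
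$$M^{-1}\sum_kg(S_k)^T(I+C_k^{-1})g(S_k).$$
A subset meets the support of $g$ with probability $\lesssim\min(1,nr^d)$. By (5), the expectation of the display is $\lesssim Nr^d+K\Gamma\min(1,nr^d)/M$. Apply Lemma 1.10. $\blacksquare$

**Proof of Theorem 1.2** Choose $r$ so that $r^{2\chi}$ is of the order claimed in part 2, and set $\delta=r$. Adding a kernel can only decrease the reproducing kernel norm. Scaling in the component $\varepsilon^2\kappa_0(\cdot/r)$ thus gives $\Gamma\lesssim\varepsilon^{-2}$. Each term of (8) is then $\lesssim r^{2\chi}$, which proves part 2.

For part 1, consider $m\in\{n,n+1\}$ random locations with prior covariance matrix $C_*$. Let $x$ be the vector of values of $w_0$ there. At these locations the posterior covariance is $A=C_*(I+C_*)^{-1}$.

Let $C_0$ be the part of $C_*$ coming from the first $L=\lceil m^{d/(2\chi+d)}\rceil$ Mercer terms of $\kappa$. Use $A\preceq I$ on the range of $C_0$ and $A\preceq C_*$ on its orthogonal complement. With (F2), this gives
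$$E\operatorname{tr}A\le L+E\operatorname{tr}(C_*-C_0)\lesssim L+mL^{-2\chi/d}+m\varepsilon^2\lesssim m\varepsilon^2 .$$
For $m=n$, this is the bound on $EV_k$.

Extend $w_0$ to a compactly supported Hölder function on $\mathbb R^d$. Its Littlewood–Paley block at frequency $2^l$ has supremum and $L_2$ norms $\lesssim2^{-l\chi}$. Truncation at frequency $1/b$ therefore yields $u$ with $\|u-w_0\|_\infty\lesssim b^\chi$ and $\|u\|_{\mathcal H}^2\lesssim b^{-d}$. Taking $b=m^{-1/(2\chi+d)}$ and using (5) and (6), we get
$$|(I-A)x|^2\le x^T(I+C_*)^{-1}x\lesssim mb^{2\chi}+b^{-d}\lesssim m\varepsilon^2 .$$

We pass to $L_2(h)$ by a leave-one-out argument, as in Zhang (2003). Take $m=n+1$ and omit observation $i$. The posterior variance at the omitted location is $\sigma_i^2=A_{ii}/(1-A_{ii})$. The posterior mean there has bias $-\{(I-A)x\}_i/(1-A_{ii})$. Its variance given the locations is at most $\sigma_i^2$, since that variance is one term of the Bayes prediction error $\sigma_i^2$. Moreover, $1/(1-A_{ii})=1+\sigma_i^2\lesssim1$, because the prior variance is bounded. Averaging over $i$ gives
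$$E\int\|w-w_0\|_2^2\,dp_k\lesssim m^{-1}E\{\operatorname{tr}A+|(I-A)x|^2\}\lesssim\varepsilon^2.\qquad\blacksquare$$

**Proof of Corollary 1.3** Theorem 1.2 with $\varepsilon^2=n^{-2\chi/(2\chi+d)}$ gives the upper bound. For the lower bound, let $r=(KMn^2\varepsilon^2)^{-1/(2\chi+2d)}$. If $r\le N^{-1/(2\chi+d)}$, the first term of (3) is at least $r^{2\chi}$. Otherwise $r^{-d}\le n/\ell$, so $KMn\varepsilon^2\ell\le r^{-2\chi-d}$ and the minimum in (3) equals $r^{2\chi}$. Substitute the value of $\varepsilon^2$. $\blacksquare$

**The exact rate for kernels of Matérn type:**

Assume (1), and put $b=(nM)^{-1/(2\nu+d)}$, so that $Mnb^{2\nu}=b^{-d}$. Our second pooling rule recovers detail finer than $b$ from sums taken over regions of size $b$. It is related to regression with aggregated data (Linton and Whang, 2002).

**Lemma 1.12** *If $r\le b$, then $\mathcal R\lesssim r^{2\chi}+(1+nb^d)/(Nr^d)$.*

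**Proof** Let $g$ be a component of $1_QP_Q$, and let $t=\sum_{k,i}g(s_{ki})y_{ki}$. Put $\Psi=\psi\{(\cdot-s_Q)/b\}$, so that $g\Psi=g$. Define
$$X_k=\sum_ig(s_{ki}),\qquad T_k=\sum_i\Psi(s_{ki})z_{ki},\qquad \hat t=\sum_kX_kT_k-(1-1/n)K\bar X\bar T,$$
where bars denote averages over $k$.

Write $\gamma=Eg(s_{11})$ and $\mu=E\Psi(s_{11})y_{11}$. Center the sums as $X_k'=X_k-n\gamma$ and $T_k'=T_k-n\mu$. Expanding gives
$$\hat t=\Big(N\gamma\mu+\sum_kX_k'T_k'\Big)+\gamma\sum_kT_k'+\mu\sum_kX_k'-(1-1/n)K\bar X'\bar T'. \tag{9}$$
The bracketed term has mean $NEg(s_{11})y_{11}=Et$.

Set $\alpha=nr^d$ and $v=1+nb^d$. Given the data, $T_k$ has mean $\sum_i\Psi(s_{ki})y_{ki}$. By (5) and (F1), its conditional variance is $\lesssim\sum_i\Psi(s_{ki})^2+nb^d$. Thus $EX_k'^2\lesssim\alpha$ and $ET_k'^2\lesssim v$.

For $m$ independent, identically distributed centered pairs $(\xi_i,\zeta_i)$,
$$E\Big[\Big(\sum\xi_i\Big)^2\Big(\sum\zeta_i\Big)^2\Big]\le mE\xi_1^2\zeta_1^2+3m^2E\xi_1^2\,E\zeta_1^2. \tag{10}$$
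Apply this with $\xi_i=g(s_{ki})-\gamma$ and $\zeta_i=\Psi(s_{ki})y_{ki}-\mu$, noting that $E(\zeta_i^2\mid s_{ki})\lesssim1$. Direct expansion also gives $E\{X_k'^2\sum_i\Psi(s_{ki})^2\}\lesssim\alpha v$. Together these bounds show $EX_k'^2T_k'^2\lesssim\alpha v$.

The bracketed term in (9) therefore has variance $\lesssim K\alpha v$. The next two terms have second moments $\lesssim K\alpha v$, since $\gamma^2\lesssim\alpha$ and $\mu^2\lesssim1$. Applying (10) across subsets bounds the second moment of the last term by a multiple of $\alpha v$. Since $\mathrm{Var}(t)\lesssim K\alpha$, we obtain $E(\hat t-t)^2\lesssim vNr^d$. Apply Lemma 1.10. $\blacksquare$

**Lemma 1.13** *For the functions $g_j$ of Lemma 1.6, with $q=\lfloor\nu\rfloor$,*
$$E\,g_j(S_k)^TJ_k\,g_j(S_k)\lesssim Mn^2r^{2\nu+d}+b^{-d}.$$

**Proof** Write $g=g_j$ and $v=g(S_k)$. If $r\ge b$, use $J_k\preceq I$ and $E|v|^2=n\le Mn^2r^{2\nu+d}$.

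Otherwise, take a cube $Q\subset[0,1]^d$ of side $b$ containing cube $j$. Let $n_Q$ count the points of $S_k$ in $Q$. Let $v_1$ be the orthogonal projection of $v$ onto the vectors $(p1_Q)(S_k)$ with $\deg p\le q$, and put $v_2=v-v_1$. By (6) and (7),
$$v^TJ_kv\le|v_1|^2+Mv_2^TC_kv_2. \tag{11}$$

We first show that $E(|v_1|^2\mid n_Q)\lesssim b^{-d}$. Given $n_Q=m\ge1$, the points in $Q$ are independent with density proportional to $h1_Q$. Let $P$ be the vector of an orthonormal polynomial basis for this law. It is bounded on $Q$ by a constant. Under this law, $EgP=0$ and $Eg^2\lesssim b^{-d}$.

On the event $\sum PP^T\succeq mI/2$, we have $|v_1|^2\le2|\sum gP|^2/m$, and the right side has mean $\lesssim b^{-d}$. On the complement, use $|v_1|^2\le\sum g^2$. Given any one of the points, $E\|\sum PP^T-mI\|_F^2\lesssim m$, so the complement has conditional probability $\lesssim1/m$. It thus also contributes $\lesssim b^{-d}$.

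Next let $U$ be the remainder from (F4) on $Q$, extended by zero. The vector $v_2$ is supported in $Q$ and annihilates polynomials of degree at most $q$. Writing $E_w$ for prior expectation,
$$v_2^TC_kv_2=E_w\{v_2^TU(S_k)\}^2\lesssim E_w\{v^TU(S_k)\}^2+|v_1|^2n_Qb^{2\nu}.$$
The last term has mean $\lesssim nb^{2\nu}$. The mean of the other is at most
$$n^2E_w\Big(\int gUh\Big)^2+nE_w\int g^2U^2h\lesssim n^2r^{2\nu+d}+nb^{2\nu}.$$
In the first integral we used the vanishing moments of $g$ to replace $U$ by the remainder from (F4) on cube $j$, and then the Cauchy–Schwarz inequality. Substitute in (11) and use $Mnb^{2\nu}=b^{-d}$. $\blacksquare$

**Proof of Theorem 1.4** By Lemma 1.9, the draws can be simulated from $(S,z)$. By Lemma 1.13, this experiment has
$$\operatorname{tr}\mathcal I\lesssim DK(Mn^2r^{2\nu+d}+b^{-d}).$$
Put $r_1=(KMn^2)^{-1/(2\chi+2\nu+2d)}$, $r_2=(Kb^{-d})^{-1/(2\chi+d)}$ and $r_N=N^{-1/(2\chi+d)}$. Lemma 1.6 with $r=\min(r_1,r_2)$ completes the lower bound.

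For the upper bound, (F1) gives $\Gamma\lesssim r^{-2\nu}$. Then (8) with $r=\max(r_N,r_1)$ gives $\mathcal R\lesssim r_N^{2\chi}+r_1^{2\chi}$.

Now take $r=\max(r_N,r_2)$. If $r\le b$, Lemma 1.12 gives $\mathcal R\lesssim r_N^{2\chi}+r_2^{2\chi}$. If $r>b$, the last term in (8) is $\lesssim(b/r)^{2\nu+d}/(Nr^d)$, and the same bound follows. Taking the better of the two choices of $r$ proves (4). $\blacksquare$

**The threshold for sampling the full posterior:**

Work under the hypotheses of part 2 of Theorem 1.5. Constants may now depend on $\eta$. Put $\rho_j=N\lambda_j$, let $L$ be the least integer with $\rho_{L+1}\le\eta/4$, and set $\mathcal J=\{L+1,\dots,2L\}$. By (F2),
$$L\asymp N^{d/(2\nu+d)},\qquad L\to\infty,\qquad L=o(n),\qquad 1\lesssim\rho_j\le\eta/4\quad(j\in\mathcal J).$$
Taking $b=N^{-1/(2\nu+d)}$ in (F3) gives $u(s)^2\lesssim L(\|u\|_2^2+\|u\|_{\mathcal H}^2/N)$. Maximizing over $u$ yields
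$$\sup_s\sum_{l\ge1}\frac{\rho_l}{1+\rho_l}\varphi_l(s)^2\lesssim L. \tag{12}$$

**Lemma 1.14** *We have*
$$\sum_k\sum_{j\in\mathcal J}\varphi_j(S_k)^TJ_k\varphi_j(S_k)\le(1-\eta)N\sum_{j\in\mathcal J}\rho_j+o_P(NL).$$

**Proof** Fix $k$ and put $M'=(1-\eta)K\ge M$. Let $X$ be the $n\times\infty$ matrix with entries $(M'\lambda_l)^{1/2}\varphi_l(s_{ki})$, so that $XX^T=M'C_k$. On $\ell_2$, define $\hat A=X^TX$ and $A=E\hat A=\operatorname{diag}\{(1-\eta)\rho_l\}$. By (7), $J_k\preceq XX^T(I+XX^T)^{-1}$. Hence
$$\varphi_j(S_k)^TJ_k\varphi_j(S_k)\le\frac n{A_{jj}}\{\hat A-I+(I+\hat A)^{-1}\}_{jj}. \tag{13}$$
With $A$ in place of $\hat A$, the right side is $nA_{jj}/(1+A_{jj})\le n(1-\eta)\rho_j$.

To control this replacement, let $W=(I+A)^{-1/2}$ and $Z=W(\hat A-A)W$. The operator $Z$ is a centered sum of $n$ independent rank-one operators, each of norm $\lesssim L/n$ by (12). So $E\|Z\|_F^2\lesssim L^2/n$. Also
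$$(I+\hat A)^{-1}-(I+A)^{-1}=W\{(I+Z)^{-1}-I\}W.$$

Split the right side according to the eigenvalues of $Z$. Those at least $-1/2$ contribute Frobenius norm at most $2\|Z\|_F$. The remaining part is positive semidefinite, is bounded above by $(I+\hat A)^{-1}\preceq I$, and has rank at most $4\|Z\|_F^2$. Its Frobenius norm is therefore also at most $2\|Z\|_F$.

For $j\in\mathcal J$, we have $A_{jj}\asymp1$ and $|\hat A_{jj}-A_{jj}|\le2|Z_{jj}|$. The total replacement error in (13), summed over $\mathcal J$, is thus $\lesssim n\sqrt L\|Z\|_F$. Its mean is $\lesssim nL\sqrt{L/n}=o(nL)$. Sum over $k$ and apply Markov's inequality. $\blacksquare$

**Proof of Theorem 1.5** *Part 1.* Given the data, $z\sim N(y,B)$, where $B$ is block diagonal with blocks $(I+C_k^{-1})/M$. By (5), $\sum_kv_k^TC_k^{-1}v_k\le Kv^TC^{-1}v$ for every $v=(v_1,\dots,v_K)$. So $M\ge K$ implies $B\preceq I+C^{-1}$.

Draw an independent $\xi\sim N(0,I+C^{-1}-B)$ and put $\Sigma=(I+C^{-1})^{-1}$. Then $\Sigma(z+\xi)\sim N(\Sigma y,\Sigma)$, which is the full posterior of $w(S)$. Complete the surface by drawing from the conditional prior.

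*Part 2.* Let $\Phi$ have columns $\varphi_j(S)$, $j\in\mathcal J$, and put $G=\Phi^T\Phi$. By (12), $\sum_{j\in\mathcal J}\varphi_j^2\lesssim L$, so $E\|G-NI\|_F^2\lesssim NL^2$. Consequently,
$$\|G\|_F=O_P(N\sqrt L),\qquad\sum_j|G_{jj}-N|=o_P(NL). \tag{14}$$
Let $e=y-w_0(S)$ and $\rho=\operatorname{diag}(\rho_j:j\in\mathcal J)$. For a candidate draw $w$, define
$$x(w)=\Phi^T\{(I+C^{-1})w(S)-w_0(S)\},\qquad\Delta=|\Phi^Te-\rho\,x(w)|^2 .$$
The statistic $\Delta$ measures how well $w$ predicts the errors in the data. We use twice that a centered Gaussian vector with covariance $H$ has squared norm with mean $\operatorname{tr}H$ and variance $2\|H\|_F^2$.

Suppose first that $w\sim\Pi(\cdot\mid y)$. Given $S$, we have $x(w)=\Phi^Te+\zeta$, where $\zeta$ is centered Gaussian and independent of $e$. By (5) and (F2), its covariance is $G+\Phi^TC^{-1}\Phi\preceq G+N\rho^{-1}$. The vector defining $\Delta$ is thus centered Gaussian with covariance at most
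$$(I-\rho)G(I-\rho)+\rho G\rho+N\rho .$$
Using (14) and $\rho_j\le\eta/4$, we obtain
$$\Delta\le N\sum_{j\in\mathcal J}(1-\rho_j+2\rho_j^2)+o_P(NL)\le NL-(1-\eta/2)N\operatorname{tr}\rho+o_P(NL). \tag{15}$$

Suppose instead that $w$ is the output of a pooling rule. By Lemma 1.9, $w$ is independent of $e$ given $(S,z)$. Given $(S,z,w)$, the vector $\Phi^Te$ is therefore Gaussian with covariance
$$H=G-\Phi^T\operatorname{diag}(J_1,\dots,J_K)\Phi\preceq G .$$
By Anderson's inequality, shifting a centered Gaussian vector can only increase its norm stochastically. Together with (14) and Lemma 1.14, this gives
$$\Delta\ge\operatorname{tr}H-o_P(NL)\ge NL-(1-\eta)N\operatorname{tr}\rho-o_P(NL). \tag{16}$$

Since $\operatorname{tr}\rho\gtrsim L$, (15) and (16) show that the event
$$\Delta\le NL-(1-3\eta/4)N\operatorname{tr}\rho$$
has probability tending to one in the first case and to zero in the second. The two joint laws of $(S,y,w)$ have the same $(S,y)$ marginal. Their total variation distance therefore equals $E_{w_0}\|\widehat\Pi_y-\Pi(\cdot\mid y)\|_{TV}$, and it tends to one. $\blacksquare$
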